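\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Lie}{\mathcal L}
\newcommand{\NS}{\mathcal N}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\title{Global Relaminarization by Open-Loop Wall Waves\\
for Navier--Stokes 3D Periodic Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the nonlinear 3-D flow in a periodic channel can be relaminarized at any
Reynolds number without measuring anything. The actuators are those of the backstepping
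designs for this flow, the streamwise and normal velocities of one wall. They carry two
fast traveling waves of large amplitude, with closed-form profiles and a frequency that
alternates between two values. Every Leray--Hopf solution, of any initial energy, then
converges exponentially to one smooth periodic flow. Up to an arbitrarily small $L^2$
error, that flow is the Poiseuille profile plus the linear wave driven by the wall, and its
time average is the Poiseuille profile. Any rate below the Stokes rate $\pi^2/Re$ is
attained. The waves are shaped so that their Stokes drift cancels the mean shear in the
energy balance of a disturbance. With a single frequency the basin is a ball, whose radius
tends to infinity with the frequency while the overshoot tends to one. If both components
are actuated on both walls of a sufficiently long channel, one downstream sinusoid
suffices. The required frequencies are not estimated, and no saving of power is claimed.
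\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Problem}
Poiseuille flow solves the Navier--Stokes equations at every Reynolds number, but at large
Reynolds numbers it is not the flow one observes. Wall control aims to make a laminar flow
attract all the others. Vazquez and Krstic \cite{VK07} stabilized the 2-D linearization by
Volterra backstepping through the two velocity components of the upper wall. With the same
actuators, Krstic \cite{K26} maps the linearization onto a shifted Stokes system by a
Fredholm transformation. Both laws measure the flow throughout the channel. The paper
\cite{K26} also reports a successful nonlinear simulation, finds a condition number near
$10^7$ for its transformation, and anticipates a 3-D version. Behind these observations
stands a larger question. Can those two inputs return the nonlinear 3-D flow to a laminar
state from every initial condition, and how much must be measured to do it?

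We show that they can, and that nothing needs to be measured. The starting point is the
target system of \cite{K26}, in which the mean flow is absent. A similarity removes the
mean flow at the price of distorting the energy norm, the norm that the nonlinearity
conserves. We remove the mean shear from the energy balance and leave the norm almost
unchanged. A fast irrotational wave gives fluid particles a slow Stokes drift $D(y)$. On
average, a disturbance $w$ of the profile $U^e(y)$ then gains energy at the rate
\begin{equation}\label{eq:idea}
-\int (U^e+D)'\,w_1w_2\qquad\text{in place of}\qquad-\int (U^e)'\,w_1w_2 .
\end{equation}
The design makes $U^e+D$ nearly constant.

Three lines of earlier work bear on this result. The first is nonlinear feedback
stabilization, which includes local results \cite{R06}, global results for the 2-D channel
at small Reynolds number \cite{BLK01}, and recent semiglobal results in three dimensions
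\cite{SG27}. These require measurements.

The second is sensorless control by traveling waves of blowing and suction, studied
numerically since \cite{MKSK06}. Downstream waves were found to be stabilizing in the
linear computations of \cite{LMK08,MJ10}, and to relaminarize low Reynolds number
turbulence in the simulations of \cite{LMJ10}. We know of no earlier proof that a traveling
wall wave relaminarizes the nonlinear flow.

The third, and the closest in technique, is the recent solution of Lions's controllability
problem by Huang, Liu and Zhuo \cite{HLZ26} and by Liao, L\"u, Wang and Zhang
\cite{LLWZ26}. Their controls are computed from the initial state and act for a finite
time. They use oscillating potential flows with the scaling used here, and several of our
tools appear in their work. A prescribed Stokes drift with small wall traces, a two-term
wall layer, and the appearance of the drift in the averaged energy inequality are in
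\cite{HLZ26}. The absorption of the layer by Hardy's inequality, and a correction of the
energy on the low Stokes modes, are in \cite{LLWZ26}. The averaged balance
\eqref{eq:idea} itself belongs to the Craik--Leibovich theory of ocean waves
\cite{CL76,LP80}. What we add is the use of the drift to cancel the production of energy,
explicit waves that do so, and the passage to all times and all finite-energy solutions.

\subsection{Contributions}
\begin{enumerate}
\item \emph{Global stabilization in three dimensions, with no sensor.} For every Reynolds
number and every periodic box, one time-periodic input on one wall makes a periodic laminar
flow globally exponentially stable among Leray--Hopf solutions (Theorem \ref{thm:global}).
Neither regularity nor uniqueness of those solutions is assumed.
\item \emph{Removal of transient growth.} At a single frequency $\ep^{-2}$, disturbances
of size up to $c\,\ep^{-1/2}$ decay with overshoot $1+O(\ep)$ (Theorem \ref{thm:single}).
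\item \emph{An amplitude law for downstream waves.} With both components actuated on both
walls, one downstream sinusoid of wavenumber $\kappa$ is enough when
$Re\,\kappa^2\cosh\kappa<72$ (Theorem \ref{thm:two}). For long waves its blowing amplitude
is close to the geometric mean of the wave speed and the centerline velocity.
\end{enumerate}

\subsection{A finite-dimensional reading of the design}
Think of the disturbance as obeying $\dot w=-\nu Aw+Bw+n(w)$, where $A=A^\top>0$ and
$w^\top n(w)=0$. Only the symmetric part of $B$ can increase $|w|$. An open-loop input
cannot change the stability of a linear plant. Through the quadratic term $n$, however, it
becomes a coefficient and adds $\ep^{-1}(B_1\cos\theta+B_2\sin\theta)w$, with
$\theta=t/\ep^2$. As in vibrational control \cite{Me80}, averaging replaces this term by a
multiple of $[B_1,B_2]w$. If a sum of such commutators cancels the symmetric part of $B$,
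then $|w|^2$ is a global Lyapunov function of the averaged system. Table \ref{tab:map}
locates the steps.

\begin{table}[ht]
\centering\small
\caption{The steps of the proof and their finite-dimensional counterparts.}\label{tab:map}
\begin{tabular}{p{0.25\textwidth}p{0.48\textwidth}p{0.17\textwidth}}
\hline
\textbf{Channel}&\textbf{Finite dimension}&\textbf{Location}\\\hline
Stokes drift&Commutator of the oscillating coefficients&Lemma \ref{lem:drift}\\
Flat profile $U^e+D$&Cancellation of the symmetric part of $B$&Proposition \ref{prop:design}\\
Waves and wall layers&Approximate periodic orbit&Proposition \ref{prop:app}\\
Corrected energy&Near-identity averaging transformation&Proposition \ref{prop:lyap}\\
Two frequencies&The absorbing ball of one system lies in the basin of another&Section \ref{sec:global}\\\hline
\end{tabular}
\end{table}

\section{Nonlinear channel flow and its two wall inputs}\label{sec:model}

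Let $\Omega=(\mathbb R/L\mathbb Z)\times(0,1)\times(\mathbb R/L'\mathbb Z)$, with
coordinates $(x,y,z)$, and let $\nu=1/Re$. The velocity $u$ and the periodic part $p$ of
the pressure satisfy
\begin{gather}
\NS(u)+\nabla p=0,\qquad \dv u=0,\qquad
\NS(u)\coloneqq u_t+u\cdot\nabla u-\nu\Delta u-8\nu e_1,\label{eq:NS}\\
u|_{y=0}=0,\qquad u|_{y=1}=\big(U_c(t,x),V_c(t,x),0\big).\label{eq:bc}
\end{gather}
Without actuation, $U^ee_1$ with $U^e=4y(1-y)$ is a steady solution.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$. Let $V$
be the space of solenoidal fields in $H^1_0$, $H$ its closure in $L^2$, $P$ the orthogonal
projection onto $H$, and $\mathcal A$ the Stokes operator. The norm dual to $\|\nabla w\|$
on $V$ is $\|\cdot\|_*$. With $\rho=\min\{y,1-y\}$, the Poincar\'e and Hardy inequalities
are
\begin{equation}\label{eq:PH}
\pi\|w\|\le\|\nabla w\|,\qquad \|w/\rho\|\le2\|\nabla w\|\qquad(w\in V).
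\end{equation}
A field is \emph{planar} if it is independent of $z$ and its third component vanishes. The
field with stream function $\psi(x,y)$ is $(\psi_y,-\psi_x,0)$.

Weak solutions satisfy their energy inequality from the times in a set
$\mathcal G\subset[0,\infty)$ of full measure containing $0$. For $h\in L^1_{\rm loc}$, we
write $E'\le h$ to mean that $E(t)\le E(s)+\int_s^th$ for all $s\in\mathcal G$ and
$t\ge s$. Then $E-\int_0^th$ is nonincreasing on $\mathcal G$, and at any other time it is
at most its left limit along $\mathcal G$. Hence Gronwall's lemma applies from every
$s\in\mathcal G$.

\begin{definition}[Leray--Hopf solution]\label{def:LH}
Let $b$ be a smooth solenoidal field with the prescribed wall values. A field $u$ is a
Leray--Hopf solution if $w=u-b$ is weakly continuous on $[0,\infty)$ with values in $H$,
belongs to $L^2_{\rm loc}([0,\infty);V)$, and satisfies, with $f=-P\NS(b)$,
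\begin{gather}
w_t+\nu\mathcal Aw+P(w\cdot\nabla w+b\cdot\nabla w+w\cdot\nabla b)=f\quad\text{in }V',
\label{eq:w}\\
\big(\tfrac12\|w\|^2\big)'\le-\nu\|\nabla w\|^2-(w\cdot\nabla b,w)+(f,w).\label{eq:EI}
\end{gather}
\end{definition}

Testing \eqref{eq:w} with the difference of two extensions shows that neither the
definition nor $\mathcal G$ depends on $b$. We use the following classical facts; see
\cite{Te}. A Leray--Hopf solution exists for every $w(0)\in H$. Planar solutions are unique,
depend continuously on their data in $L^2$, and are smooth for $t>0$. A sufficiently small
$V$-perturbation of a smooth solution gives a strong solution on a prescribed finite
interval. This solution is smooth after the initial time and is unique among Leray--Hopf
solutions. Finally, $P$ is bounded on every $H^m$, $m\ge0$.

\medskip\noindent\textbf{Problem.} Given $Re,L,L'$, find smooth time-periodic functions
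$U_c,V_c$ under which all Leray--Hopf solutions converge to one laminar flow with mean
profile close to $U^e$.

\section{Controller and main result}\label{sec:main}

\subsection{Wall waves and relaminarization theorem}

Fix a wavenumber $\kappa\in\frac{2\pi}L\mathbb N$ and an integer $N\ge3$ such that
\begin{equation}\label{eq:kappa}
\kappa\ge3,\qquad \gamma\coloneqq24\sqrt{Re/\kappa}<1,\qquad
10\sum_{j>N}\frac{e^{2j\kappa}}{(j-1)!}\le\frac1\kappa .
\end{equation}
Define
\begin{equation}\label{eq:dj}
d_j\coloneqq\frac{2(-1)^j}{j!}\Big(\int_0^1(4-8y)e^{-2j\kappa y}\dd y-\frac23+\lambda j\Big),
\end{equation}
where $\lambda$ is determined by the linear equation $d_1+\dots+d_N=0$. Put
$a_j=j\kappa$ if $d_j\ge0$ and $a_j=-j\kappa$ otherwise, and set
\[
A_j\coloneqq\sqrt{2|d_j|/\kappa},\qquad \ell_j\coloneqq e^{i\pi/4}\sqrt{\nu/j},\qquad
\phi_j\coloneqq a_jx-j\theta,\qquad\theta\coloneqq t/\ep^2 .
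\]
An \emph{envelope} is a smooth function $\sigma(t)$ with $0\le\sigma\le1$ and
$|\sigma'|\le2$. The controller is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
U_c&=\frac{\sigma}{\ep}\,\Re\sum_{j=1}^NA_j\cosh\big(a_j(1-\ep\ell_j)\big)e^{i\phi_j},\\
V_c&=\frac{\sigma}{\ep}\,\Im\sum_{j=1}^NA_j\sinh\big(a_j(1-\ep\ell_j)\big)e^{i\phi_j}.
\end{aligned}
\end{equation}
Every harmonic has phase speed $\pm1/(\kappa\ep^2)$. The input thus consists of one
downstream wave and one upstream wave, and its net flux is zero. It drives the
\emph{linear wave} $\mathcal W$, the field with stream function
$\ep^{-1}\Psi^\ep+G_0|_{Y=y/\ep}$, where
\begin{equation}\label{eq:Psi}
\Psi^\ep\coloneqq\Re\sum_{j=1}^N\frac{A_j}{a_j}\sinh\big(a_j(y-\ep\ell_j)\big)e^{i\phi_j},
\qquad G_0\coloneqq\Re\sum_{j=1}^NA_j\ell_je^{-Y/\ell_j}e^{i\phi_j}.
\end{equation}
The first part is irrotational. The second is its Stokes layer at the lower wall.

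The \emph{two-frequency schedule} has period $T=T_1+T_2$, with $T_1,T_2\ge3$. It uses
$\ep=\ep_1$ on $[0,T_1)$ and $\ep=\ep_2\le\ep_1$ on $[T_1,T)$. The envelope vanishes within
distance $1/4$ of $\{0,T_1,T\}$ and equals one at distance at least $1$ from this set. The
input, and everything built from it, is defined on $[0,T)$ and extended periodically.

\begin{theorem}[Global relaminarization from one wall]\label{thm:global}
Let $Re,L,L'>0$ and $0<\omega<\pi^2/Re$. Choose $\kappa,N$ as in \eqref{eq:kappa}, with
$\kappa$ so large that $\omega<(1-\gamma)\pi^2/Re$. There are $\ep_0,C>0$ such that, for
every $0<\ep_1\le\ep_0$, one can choose $\ep_2,T_1,T_2$ for which
\eqref{eq:NS}--\eqref{eq:bc}, under \eqref{eq:ctrl} with the two-frequency schedule, has the
following properties.
\begin{enumerate}
\item[(i)] \emph{Laminar flow.} There is a smooth, planar, $T$-periodic solution $u^*$ such
that, for all $t$,
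\begin{equation}\label{eq:laminar}
\big\|u^*(t)-U^ee_1-\sigma\mathcal W(t)\big\|
+\Big\|\int_t^{t+1}u^*(s)\dd s-U^ee_1\Big\|\le C\ep_1^{1/2}.
\end{equation}
\item[(ii)] \emph{Global exponential stability.} There is $K$, depending on the design and
the schedule, such that every Leray--Hopf solution satisfies
\begin{equation}\label{eq:GES}
\|u(t)-u^*(t)\|\le Ke^{-\omega t}\|u(0)-u^*(0)\|,\qquad t\ge0 .
\end{equation}
Every such solution is smooth after a finite time.
\end{enumerate}
\end{theorem}

The input vanishes near $t=0$, so $u(0)$ is an arbitrary element of $H$. The proof is
completed in Section \ref{sec:global}.

\subsection{What one frequency and one harmonic achieve}

The second frequency serves only to capture very large states. Without it the basin we
obtain is bounded, but the decay is nearly monotone.

\begin{theorem}[One frequency]\label{thm:single}
Take $Re,L,L',\omega,\kappa,N$ as in Theorem \ref{thm:global}, and let $\sigma\equiv1$ and
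$\ep\equiv\ep_1$. There are $\ep_0,c,C>0$ such that for $\ep_1\le\ep_0$ there is a smooth
planar solution $u^*$ of period $T=2\pi\ep_1^2$ satisfying \eqref{eq:laminar}. Every
Leray--Hopf solution with $\|u(0)-u^*(0)\|\le c\,\ep_1^{-1/2}$ obeys
\[
\|u(t)-u^*(t)\|\le(1+C\ep_1)\,e^{-\omega t}\|u(0)-u^*(0)\|,\qquad t\ge0.
\]
\end{theorem}

The many harmonics in \eqref{eq:ctrl} are there because the waves must act across the
channel and still be weak at the unactuated wall. With both walls actuated, the second
requirement disappears.

\begin{theorem}[One downstream sinusoid on two walls]\label{thm:two}
Let $Re,L,L'>0$ and $\kappa=2\pi/L$. Suppose that
$\gamma\coloneqq Re\,\kappa^2\cosh\kappa/72<1$, and let $0<\omega<(1-\gamma)\pi^2/Re$.
With the wave speed $c_w=1/(\kappa\ep^2)$, put
\begin{equation}\label{eq:one}
\mathcal W=\frac{2\sqrt{c_w}}{\kappa}\Big(\cosh\kappa(y-\tfrac12)\cos\kappa(x-c_wt),\
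\sinh\kappa(y-\tfrac12)\sin\kappa(x-c_wt),\ 0\Big),
\end{equation}
and replace \eqref{eq:bc} by $u=\sigma\mathcal W$ at $y=0$ and $y=1$. Then the conclusions of
Theorems \ref{thm:global} and \ref{thm:single} hold, each with its own schedule.
\end{theorem}

The blowing amplitude in \eqref{eq:one} is
$2\kappa^{-1}\sinh(\kappa/2)\sqrt{c_w}\approx\sqrt{c_w}$ for small $\kappa$. At the value
$Re=30000$ used in \cite{K26}, the hypothesis holds for $L\ge130$.

\begin{remark}[Role of the two components]
In \cite{K26} the normal input makes the plant controllable from the tangential one. Here
the two inputs are matched to an irrotational flow, so that no strong shear layer forms on
the actuated wall, where the waves are largest. The studies \cite{LMK08,MJ10,LMJ10} actuate
the normal component alone, a case that our theorems do not cover.
\end{remark}

Until Section \ref{sec:twowall} we treat the controller \eqref{eq:ctrl}. Constants $c,C$ may
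depend on $Re,L,L',\omega,\kappa,N$. They never depend on $\ep$, the envelope, the schedule or
the solution.

\section{Shear cancellation by Stokes drift}\label{sec:drift}

\subsection{Drift and averaged energy production}

Let $W^\ep(\theta,x,y)$ be the field with stream function $\Psi^\ep$. Write $\av\cdot$ for
the mean over $\theta\in[0,2\pi]$, and define $\xi^\ep$ by $\partial_\theta\xi^\ep=W^\ep$ and
$\av{\xi^\ep}=0$. Both fields are gradients of periodic harmonic functions. They differ by
$O(\ep)$, with all derivatives, from their values at $\ep=0$:
\begin{align*}
W&=\sum_{j\le N}A_j\big(\cosh a_jy\cos\phi_j,\ \sinh a_jy\sin\phi_j,\ 0\big),\\
\xi&=\sum_{j\le N}\frac{A_j}j\big(-\cosh a_jy\sin\phi_j,\ \sinh a_jy\cos\phi_j,\ 0\big).
\end{align*}
Products of different harmonics have zero mean. The Stokes drift is therefore
\begin{equation}\label{eq:D}
\av{\xi\cdot\nabla W}=D(y)e_1,\qquad
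D(y)=\sum_{j\le N}\frac{A_j^2a_j}{2j}\cosh2a_jy=\sum_{j\le N}d_j\cosh2j\kappa y .
\end{equation}

For a smooth field $X$ put $S_Xw=w\cdot\nabla X$, and let
$(\Lie_Xw)_i=X\cdot\nabla w_i+\sum_kw_k\partial_iX_k$ be the Lie derivative of the one-form
$w$. If $X$ is a gradient, then $S_X$ is symmetric and
$\Lie_Xw=X\cdot\nabla w+w\cdot\nabla X$. Define on $V$
\begin{equation}\label{eq:Q}
Q_\theta(w,\tilde w)\coloneqq2\big(PS_\xi w,\Lie_W\tilde w\big),\qquad
Q_\theta(w)\coloneqq Q_\theta(w,w).
\end{equation}
Section \ref{sec:lyap} shows that this is the form through which the waves enter the energy
balance.

\begin{lemma}[Averaged production]\label{lem:drift}
For every $w\in V$, $\av{Q_\theta(w)}=\int_\Omega D'(y)\,w_1w_2$.
\end{lemma}

\begin{proof}
By density we may take $w$ smooth and compactly supported. The field
$\Lie_\xi^*w=w\cdot\nabla\xi-\xi\cdot\nabla w$ is then solenoidal and compactly supported,
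so it lies in $H$. Since $2S_\xi w=\Lie_\xi w+\Lie_\xi^*w$,
\[
Q_\theta(w)=(P\Lie_\xi w,P\Lie_Ww)+(\Lie_\xi^*w,\Lie_Ww)
=\tfrac12\partial_\theta\|P\Lie_\xi w\|^2+(w,\Lie_\xi\Lie_Ww).
\]
The first term has zero mean. The means of $\partial_\theta(\Lie_\xi\Lie_\xi)$ and
$\partial_\theta(\xi\cdot\nabla\xi)$ also vanish. Using
$[\Lie_X,\Lie_Z]=\Lie_{X\cdot\nabla Z-Z\cdot\nabla X}$, we obtain
$\av{\Lie_\xi\Lie_W}=\frac12\av{[\Lie_\xi,\Lie_W]}=\Lie_{De_1}$. Finally,
$(w,\Lie_{De_1}w)=\int D'w_1w_2$.
\end{proof}

\subsection{Closed-form flattening of the profile}

The coefficients \eqref{eq:dj} are modeled on Phragm\'en's inversion formula for the Laplace
transform. They make $U^e+D$ close to the bulk velocity $2/3$, except near $y=0$. Put
$\gamma_1=14Re/\kappa$ and $\gamma_2=23\sqrt{Re/\kappa}$. By \eqref{eq:kappa},
$\gamma_1+\gamma_2\le\gamma$.

\begin{proposition}[Properties of the design]\label{prop:design}
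We have $D(0)=0$, and
\begin{equation}\label{eq:design}
\Big|\int_\Omega(U^e+D)'w_1w_2\Big|\le\gamma_1\nu\|\nabla w\|^2\quad(w\in V),\qquad
2\sum_{j\le N}A_j\sqrt{\nu/j}\le\gamma_2\nu .
\end{equation}
\end{proposition}

\begin{proof}
The identity $D(0)=0$ is the definition of $\lambda$. The integral in \eqref{eq:dj} equals
$2j\kappa\int_0^1U^ee^{-2j\kappa y}\dd y\ge0$, and it is at most $2/(j\kappa)\le2/3$. For
$N\ge3$ we have $|\sum_{j\le N}(-1)^j/(j-1)!|\ge1/3$. Thus $\lambda$ is well defined, and
\[
|\lambda|\le3\cdot\tfrac23(e-1)\le4,\qquad |d_j|\le10/(j-1)!\quad(j\ge1).
\]
It follows that $A_j/\sqrt j\le\sqrt{20/(\kappa\,j!)}$. Since
$\sum_{j\ge1}(j!)^{-1/2}<5/2$ and $5\sqrt{20}<23$, the second inequality in
\eqref{eq:design} holds.

Let $\Phi(s)=1-\exp(-e^s)=-\sum_{j\ge1}(-1)^je^{js}/j!$. Then
$|\Phi(s)-\mathbf 1_{s>0}|\le e^{-|s|}$ and $0\le\Phi'(s)\le e^{-|s|}$. The full series
$D_\infty=\sum_{j\ge1}d_j\cosh2j\kappa y$, with the same $\lambda$, sums to
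\[
D_\infty(y)=\sum_\pm\Big[-\int_0^1(4-8\eta)\,\Phi\big(2\kappa(\pm y-\eta)\big)\dd\eta
+\tfrac23\Phi(\pm2\kappa y)-\lambda\Phi'(\pm2\kappa y)\Big].
\]
For $0<y\le1$, replacing $\Phi$ by $\mathbf 1_{s>0}$ and $\Phi'$ by $0$ turns the right side
into $\frac23-U^e(y)$. The error made is at most
\[
4\int_{\mathbb R}e^{-2\kappa|s|}\dd s+2\big(\tfrac23+4\big)e^{-2\kappa y}
=\frac4\kappa+\frac{28}3e^{-2\kappa y}.
\]
By \eqref{eq:kappa}, $|D-D_\infty|\le1/\kappa$. Since $ye^{-2\kappa y}\le1/(2e\kappa)$, we
conclude that $y\,|U^e+D-\frac23|\le7/\kappa$. The first inequality in \eqref{eq:design} now
follows from Hardy's inequality and
\begin{equation}\label{eq:parts}
\int_\Omega(U^e+D)'w_1w_2=-\int_\Omega(U^e+D-\bar U)\,w\cdot\nabla w_1,
\end{equation}
which is valid for any constant $\bar U$.
\end{proof}

The rest of the proof uses no other property of the coefficients $d_j$.

\section{Approximate laminar flow}\label{sec:app}

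The waves exert stresses of order $\ep^{-2}$. This section shows that they nevertheless
leave the mean profile almost unchanged. The condition $D(0)=0$ cancels the slip velocity
produced by boundary-layer streaming \cite{LH53}.

\begin{proposition}[Approximate solution]\label{prop:app}
For small $\ep$ and any envelope there is a smooth planar solenoidal field
\[
b=U^ee_1+\ep^{-1}\sigma W^\ep+\beta
\]
with the wall values \eqref{eq:bc}, \eqref{eq:ctrl}. It depends on $t$ only through $\sigma$
and, $2\pi$-periodically, through $\theta$. It equals $U^ee_1$ when $\sigma=0$. For all $t$
and all $w\in V$,
\begin{gather}
\|P\NS(b)\|_*\le C\ep^{1/2},\qquad\|b-U^ee_1-\sigma\mathcal W\|\le C\ep^{1/2},\label{eq:res}\\
\big\||\beta|\,|w|\big\|\le(\gamma_2\nu+C\ep)\|\nabla w\|.\label{eq:beta}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: interior.} Let $\varpi=\curl(U^ee_1)=(8y-4)e_3$ and
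$v^{(1)}=-P(\varpi\times\xi^\ep)$. Then $\curl v^{(1)}=-8\xi_2^\ep e_3$, and
\[
\av{\curl v^{(1)}\times W^\ep}
=8\big(\av{\xi_2^\ep W_2^\ep},\,-\av{\xi_2^\ep W_1^\ep},\,0\big).
\]
The first entry vanishes because $W_2^\ep=\partial_\theta\xi_2^\ep$. The second depends on
$y$ alone, because different harmonics do not interact in the mean and the $j$th depends on
$(\theta,x)$ only through $\phi_j$. The mean is thus a gradient, and there is a
$\theta$-periodic field $v^{(2)}$, with values in $H$ and zero mean, such that
$\partial_\theta v^{(2)}=-P(\curl v^{(1)}\times W^\ep)$. Both correctors are planar, and all
their derivatives in $(\theta,x,y)$ are bounded uniformly in $\ep$. Put
\[
b^o=U^ee_1+\ep^{-1}\sigma W^\ep+\ep\sigma v^{(1)}+\ep^2\sigma^2v^{(2)}+\ep\nabla h,
\]
where $h$ is a harmonic function with uniformly bounded derivatives, chosen in Step 3.

We compute modulo gradients. We may replace $b^o\cdot\nabla b^o$ by $\curl b^o\times b^o$,
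and drop $W^\ep$ and $\nabla h$ from the linear terms. The viscous term of $U^e$ cancels the
force, and $\varpi\times U^ee_1$ is a gradient. What remains of $\NS(b^o)$ is
\[
\ep^{-1}\sigma\big(\partial_\theta v^{(1)}+\varpi\times W^\ep\big)
+\sigma^2\big(\partial_\theta v^{(2)}+\curl v^{(1)}\times W^\ep\big)+O(\ep).
\]
Both brackets are gradients, so $\|P\NS(b^o)\|\le C\ep$.

\emph{Step 2: lower wall.} With $Y=y/\ep$, define
\begin{gather*}
\Theta=\Re\sum_{j\le N}A_j\big(Y-\ell_j+\ell_je^{-Y/\ell_j}\big)e^{i\phi_j},\qquad
g=\sum_{j\le N}A_j\cos\phi_j,\\
F=\Theta_Y\Theta_{xY}-\Theta_x\Theta_{YY}-gg_x .
\end{gather*}
Here $\Theta$ is the leading term of the stream function of $\mathcal W$ near $y=0$. We have
$\Theta_Y=g+G_{0,Y}$, $\Theta=\Theta_Y=0$ at $Y=0$, and
$(\partial_\theta-\nu\partial_Y^2)G_0=0$. The function $F$ is a trigonometric polynomial in
$(\theta,x)$ whose coefficients are sums of polynomials in $Y$ times decaying exponentials.
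We seek $G_1$ of the same form with
\begin{equation}\label{eq:G1}
(\partial_\theta-\nu\partial_Y^2)G_{1,Y}=-F,\qquad G_{1,Y}|_{Y=0}=0 .
\end{equation}
For a nonzero $\theta$-frequency, this is a constant-coefficient ordinary differential
equation for $G_{1,Y}$. It has a decaying homogeneous solution, which meets the boundary
condition. For the mean, the decaying solution is
$\nu\av{G_{1,Y}}=\int_Y^\infty(Y'-Y)\av F(Y')\dd Y'$, and we must check that it vanishes at
$Y=0$.

The $j$th term of $\Theta$ is $A_j\sqrt{\nu/j}\;\vartheta(\phi_j,Y\sqrt{j/\nu})$, with one
function $\vartheta$ for all $j$. Hence $\av F=\sum_jA_j^2a_j\,m(Y\sqrt{j/\nu})$, with one
exponentially decaying function $m$. By \eqref{eq:D} and Proposition \ref{prop:design},
\[
\int_0^\infty Y\av F\dd Y=2\nu D(0)\int_0^\infty s\,m(s)\dd s=0 .
\]
So \eqref{eq:G1} is solvable, and $G_1$ is obtained by integrating from infinity. Let $b^l$
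be the field with stream function $\sigma G_0+\ep\sigma^2G_1$:
\[
b^l=\big(\ep^{-1}\sigma G_{0,Y}+\sigma^2G_{1,Y},\ -\sigma G_{0,x}-\ep\sigma^2G_{1,x},\ 0\big).
\]

\emph{Step 3: exact wall values.} With $h=0$, the field $b^o+b^l$ misses the prescribed
values on each wall by $O(\ep)$, together with all derivatives in $(\sigma,\theta,x)$. The
mismatch vanishes when $\sigma=0$. Its normal component has zero mean in $x$, since it comes
from periodic stream functions. Solve the Neumann problem for $h$ so that $\ep\nabla h$
removes this component. Tangential velocities $\ep\tau_0$ and $\ep\tau_1$ remain to be
supplied at $y=0$ and $y=1$, where $\tau_0,\tau_1$ have uniformly bounded derivatives. Take
$\chi\in C_c^\infty([0,1))$ with $\chi(0)=0$ and $\chi'(0)=1$. Let $b^c$ be the field with
stream function
\[
\ep^2\big[\tau_0\,\chi(y/\ep)-\tau_1\,\chi((1-y)/\ep)\big].
\]
Then $b=b^o+b^l+b^c$ has the prescribed wall values exactly.

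\emph{Step 4: estimates.} We have
\begin{align*}
\NS(b)-\NS(b^o)={}&\big[(\partial_t-\nu\Delta)b^l+b\cdot\nabla b^l+b^l\cdot\nabla b^o\big]\\
&+\big[(\partial_t-\nu\Delta)b^c+b\cdot\nabla b^c+b^c\cdot\nabla b^o\big].
\end{align*}
The second bracket is supported in $\{\rho\le\ep\}$. It is $O(\ep^{-1})$, because
$b^c=O(\ep)$, while $b$ and $\nabla b^o$ are $O(\ep^{-1})$. For the first bracket, Taylor's
formula gives, throughout the channel,
\begin{align*}
b_1&=\ep^{-1}\sigma\Theta_Y+O\big((1+Y)^2\big),&
b_2&=-\sigma\Theta_x+O\big(\ep(1+Y)^3\big),\\
\partial_xb^o_1&=\ep^{-1}\sigma g_x+O\big((1+Y)^2\big),&
\partial_xb_2^o&=O\big((1+Y)^3\big).
\end{align*}
Up to $O(\ep^{-1}e^{-cY})$, the two components of the first bracket are therefore
\begin{gather*}
\ep^{-3}\sigma(\partial_\theta-\nu\partial_Y^2)G_{0,Y}
+\ep^{-2}\sigma^2\big[(\partial_\theta-\nu\partial_Y^2)G_{1,Y}+F\big],\\
-\ep^{-2}\sigma(\partial_\theta-\nu\partial_Y^2)G_{0,x}.
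\end{gather*}
Both vanish. Thus $|\NS(b)-\NS(b^o)|\le C\ep^{-1}e^{-c\rho/\ep}$. Since
$\|\rho e^{-c\rho/\ep}\|\le C\ep^{3/2}$, Hardy's inequality gives the first bound in
\eqref{eq:res}. The second follows from $|b-U^ee_1-\sigma\mathcal W|\le Ce^{-cY}+C\ep$.

Finally, $|\beta|\le\ep^{-1}|G_{0,Y}|+Ce^{-cY}+C\ep$. Hence
\[
\rho|\beta|\le\sum_{j\le N}A_jYe^{-Y\sqrt{j/(2\nu)}}+C\ep
\le\sum_{j\le N}A_j\sqrt{\nu/j}+C\ep,
\]
and \eqref{eq:PH} and \eqref{eq:design} give \eqref{eq:beta}.
\end{proof}

\section{Lyapunov functional for weak solutions}\label{sec:lyap}

The inequality \eqref{eq:EI} contains the large term $\ep^{-1}\sigma(S_{W^\ep}w,w)$. We remove
it by correcting the energy. The correction involves finitely many Stokes modes, so it can
be differentiated along a weak solution. Let $J$ be the orthogonal projection of $L^2$ onto
the eigenfunctions of $\mathcal A$ with eigenvalue at most $\ep^{-2}$. Then
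\begin{equation}\label{eq:J0}
\ep\|\nabla Jq\|\le\|q\|\quad(q\in L^2),\qquad
\|w-Jw\|\le\ep\|\nabla w\|,\quad\|\nabla Jw\|\le\|\nabla w\|\quad(w\in V).
\end{equation}
The next lemma, proved in Appendix \ref{app}, covers fields that do not vanish at the walls.

\begin{lemma}[Spectral cutoff]\label{lem:J}
For $q\in H^1(\Omega)^3$ and $\ep<1/2$,
\[
\ep\|\nabla Jq\|+\|Pq-Jq\|\le C\big(\ep\|q\|\,\|q\|_{H^1}\big)^{1/2}.
\]
\end{lemma}

\begin{proposition}[Corrected energy]\label{prop:lyap}
For every $\delta>0$ there are $\ep_0$ and $C_1$ with the following property. For
$\ep\le\ep_0$ and any envelope there are symmetric finite-rank operators $M(t)$ on $H$, smooth
in $t$, with $\|M\|\le C_1\ep$ and $M=0$ when $\sigma=0$. Let $b$ be the field of Proposition
\ref{prop:app}. Suppose that $w$ has the regularity in Definition \ref{def:LH} and satisfies
\eqref{eq:w}--\eqref{eq:EI} with some $f\in L^2_{\rm loc}V'$. Then
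$E=\frac12\|w\|^2+\frac12(Mw,w)$ satisfies
\begin{equation}\label{eq:lyap}
E'\le-\big[(1-\gamma-\delta)\nu-C_1\ep^{1/2}\|w\|\big]\|\nabla w\|^2
+2(1-\sigma^2)\|w\|^2+C_1\|f\|_*^2 .
\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof may also depend on $\delta$.

\emph{Step 1: the correction.} We have $|Q_\theta(w,\tilde w)|\le C\|w\|\|\nabla\tilde w\|$,
and $V\subset H$ is compact. So $Q_\theta$ is represented on $V$ by a compact operator, which
is a trigonometric polynomial in $\theta$. The spectral projections of $\mathcal A$ are
orthogonal in $V$ and converge strongly to the identity. We can therefore fix one of them,
$\Pi$, of finite rank and independent of $\ep$, such that
\begin{equation}\label{eq:Pi}
|Q_\theta(w)-Q_\theta(\Pi w)|\le\tfrac18\delta\nu\|\nabla w\|^2\qquad\text{for all }\theta,\ w\in V.
\end{equation}
Let $M=M_1+M_2$, where $M_1=2\ep\sigma JS_{\xi^\ep}J$ and $M_2$ is the symmetric operator with
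\[
\tfrac12(M_2w,w)=\ep^2\sigma^2\int_0^\theta\big(Q_{\theta'}(\Pi w)-\av Q(\Pi w)\big)\dd\theta' .
\]
The integral is periodic in $\theta$, so $\|\nabla M_2w\|\le C\ep^2\|w\|$ and $\|M\|\le C\ep$.
Write $v=Jw$. Lemma \ref{lem:J}, applied to $S_{\xi^\ep}v$, gives
\begin{equation}\label{eq:Mw}
\|\nabla Mw\|\le C\big(\ep\|w\|\|\nabla w\|\big)^{1/2},\qquad
\|JS_{\xi^\ep}v-PS_\xi w\|\le C\ep^{1/2}\|\nabla w\|.
\end{equation}
By \eqref{eq:w}, $w_t\in L^1_{\rm loc}V'$. Hence $\frac12(Mw,w)$ is absolutely continuous, with
derivative $\frac12(M_tw,w)+(w_t,Mw)$. We add this to \eqref{eq:EI}, in which
\begin{equation}\label{eq:prod}
-(w\cdot\nabla b,w)=-\ep^{-1}\sigma(S_{W^\ep}w,w)-\int(U^e)'w_1w_2+(w\cdot\nabla w,\beta).
\end{equation}
Call a term \emph{negligible} if its modulus is at most $C\ep^{1/2}\|\nabla w\|^2$.

\emph{Step 2: order $\ep^{-1}$.} We have
$\frac12(M_{1,t}w,w)=\ep^{-1}\sigma(S_{W^\ep}v,v)+\ep\sigma'(S_{\xi^\ep}v,v)$, and the last
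term is negligible. Since $S_{W^\ep}$ is symmetric,
\[
(S_{W^\ep}w,w)-(S_{W^\ep}v,v)=\big((P-J)S_{W^\ep}(w+v),\,w-v\big).
\]
By Lemma \ref{lem:J} and \eqref{eq:J0}, this is $O(\ep^{3/2}\|\nabla w\|^2)$. Thus
$\frac12(M_{1,t}w,w)$ cancels the first term of \eqref{eq:prod}, up to a negligible term.

\emph{Step 3: order one.} Write $w_t=-\ep^{-1}\sigma P\Lie_{W^\ep}w+k$. The first term paired
with $M_2w$ is negligible. Paired with $M_1w$, it gives
$-2\sigma^2(JS_{\xi^\ep}v,\Lie_{W^\ep}w)$. By \eqref{eq:Mw}, this is $-\sigma^2Q_\theta(w)$ up
to a negligible term. Also,
\[
\tfrac12(M_{2,t}w,w)=\sigma^2\big(Q_\theta(\Pi w)-\av Q(\Pi w)\big)+O(\ep^2\|w\|^2).
\]
By \eqref{eq:Pi} and Lemma \ref{lem:drift}, these contributions add up to at most
$-\sigma^2\int D'w_1w_2+\frac14\delta\nu\|\nabla w\|^2$, plus a negligible term.

\emph{Step 4: the remainder.} The functional $k$ collects $f$, the viscous term, and the
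divergences of $w\otimes w$ and of the products of $w$ with $U^ee_1+\beta$. By
\eqref{eq:beta} and $\|w\|_{L^4}^2\le C\|w\|^{1/2}\|\nabla w\|^{3/2}$,
\[
\|k\|_*\le\|f\|_*+C\|\nabla w\|+C\|w\|^{1/2}\|\nabla w\|^{3/2}.
\]
Therefore \eqref{eq:Mw} gives
\[
|(k,Mw)|\le C\ep^{1/2}\big(\|f\|_*\|\nabla w\|+\|\nabla w\|^2+\|w\|\|\nabla w\|^2\big).
\]

\emph{Step 5: the balance.} We have $U^e+\sigma^2D=\sigma^2(U^e+D)+(1-\sigma^2)U^e$ and
$|(U^e)'|\le4$. By \eqref{eq:design} and \eqref{eq:beta},
\[
-\int(U^e+\sigma^2D)'w_1w_2+(w\cdot\nabla w,\beta)
\le(\gamma\nu+C\ep)\|\nabla w\|^2+2(1-\sigma^2)\|w\|^2 .
\]
For small $\ep$ the negligible terms total at most $\frac14\delta\nu\|\nabla w\|^2$. The terms
containing $f$ total at most $\frac12\delta\nu\|\nabla w\|^2+C\|f\|_*^2$. This proves
\eqref{eq:lyap}.
\end{proof}

\section{Stability of the laminar flow}\label{sec:stab}

\subsection{Periodic flow and its basin}\label{sec:basin}

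Fix $\delta>0$ such that $\mu\coloneqq(1-\gamma-4\delta)\pi^2\nu-\omega>0$, and put
$R(\ep)=\delta\nu/(C_1\ep^{1/2})$. We treat together the constant schedule of Theorem
\ref{thm:single} and all two-frequency schedules with
$T_1,T_2\ge T_0\coloneqq\max\{3,10/\mu\}$. Throughout, $\ep_1$ is small, independently of
$\ep_2,T_1,T_2$.

Near a change of frequency, $\sigma=0$, $b=U^ee_1$ and $M=0$. So $b$ and $M$ are smooth and
$T$-periodic, and \eqref{eq:lyap} holds across the changes, with $\ep=\ep(t)$. At most
$2+(t-s)/T_0$ changes lie within distance one of $[s,t]$. Hence
\begin{equation}\label{eq:ramp}
5\int_s^t(1-\sigma^2)\le20+\mu(t-s).
\end{equation}
On any interval where $\|w\|\le R(\ep(t))$, the bounds \eqref{eq:lyap}, \eqref{eq:PH} and
$\|M\|\le C_1\ep_1$ give
\begin{equation}\label{eq:dec}
E'\le-\delta\nu\|\nabla w\|^2+\big[-2\omega-2\mu+5(1-\sigma^2)\big]E+C_1\|f\|_*^2 .
\end{equation}

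Let $\tilde u$ be the planar solution with $\tilde u(0)=b(0)$. Apply \eqref{eq:dec} to
$r=\tilde u-b$, which is continuous in $H$ and for which $\|f\|_*^2\le C\ep_1$ by
\eqref{eq:res}. Gronwall's lemma and \eqref{eq:ramp} give $\|r\|^2\le C\ep_1$ as long as
$\|r\|\le R(\ep_1)$, and hence for all time. Integrating \eqref{eq:dec} then yields
\begin{equation}\label{eq:r}
\|r(t)\|^2+\int_t^{t+1}\|\nabla r\|^2\le C\ep_1,\qquad t\ge0 .
\end{equation}

\begin{lemma}[Contraction]\label{lem:con}
Let $u$ be a Leray--Hopf solution and $s\in\mathcal G$. Let $b+r$ be a planar solution, smooth
for $t\ge s$, that satisfies \eqref{eq:r}. Put $w=u-b-r$ and $K_0=e^{11}$. Suppose that
$\ep(t)\le\bar\ep$ on $[s,t_1)$, where $t_1\le\infty$, and that
$\|w(s)\|\le R(\bar\ep)/(2K_0)$. Then
\begin{equation}\label{eq:con}
\|w(t)\|\le K_0e^{-\omega(t-s)}\|w(s)\|,\qquad s\le t<t_1 .
\end{equation}
For the constant schedule, $K_0$ in \eqref{eq:con} can be replaced by $1+C\ep_1$.
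\end{lemma}

\begin{proof}
Use $b+r$ as the extension in Definition \ref{def:LH}. This shows that $w$ satisfies
\eqref{eq:w}--\eqref{eq:EI} with the field $b$ and with $f=-P(r\cdot\nabla w+w\cdot\nabla r)$.
Ladyzhenskaya's inequality on each plane $z=\mathrm{const}$ gives
\[
C_1\|f\|_*^2\le C\|r\|\|\nabla r\|\,\|w\|\|\nabla w\|
\le\delta\nu\|\nabla w\|^2+C\|r\|^2\|\nabla r\|^2E .
\]
By \eqref{eq:r}, $C\int_s^t\|r\|^2\|\nabla r\|^2\le C\ep_1^2+\mu(t-s)$ for small $\ep_1$. As long
as $\|w\|\le R(\bar\ep)$, it follows from \eqref{eq:ramp} and \eqref{eq:dec} that
\[
E(t)\le e^{20+C\ep_1^2}e^{-2\omega(t-s)}E(s).
\]
The term $20$ is absent when $\sigma\equiv1$. Since $2E=(1+O(\ep_1))\|w\|^2$, this gives both
forms of \eqref{eq:con}, and in particular $\|w\|\le R(\bar\ep)/2$.

It remains to remove the proviso. Suppose that the maximal interval $[s,t_*)$ on which
$\|w\|\le R(\bar\ep)$ has $t_*<t_1$. The inequality \eqref{eq:lyap} holds without any
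smallness, and its right side is locally integrable. Apply it from a time of $\mathcal G$
just before $t_*$, or from $s$ if $t_*=s$. At that time $\|w\|\le R(\bar\ep)/2$, so
$\|w\|\le R(\bar\ep)$ slightly beyond $t_*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single} and of Theorem \ref{thm:global}(i)]
Apply Lemma \ref{lem:con} to $\tilde u(\cdot+T)$ and $\tilde u$, with $s=1$,
$\bar\ep=\ep_1$ and $t_1=\infty$. Its smallness hypothesis holds by \eqref{eq:r}. We obtain
$\|\tilde u(t+T)-\tilde u(t)\|\le Ce^{-\omega t}$, so $\tilde u(nT)$ converges in $L^2$. The
limit is a fixed point of the planar period map, which is continuous. It generates a periodic,
and hence smooth, solution $u^*$. The bound \eqref{eq:r} passes to $u^*-b$ by lower
semicontinuity.

Together with \eqref{eq:res}, this bounds the first term of \eqref{eq:laminar}. The field
$\mathcal W$ is $O(\ep^{-1})$ and has zero mean in $\theta$. An integration by parts in time
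gives $\|\int_t^{t+1}\sigma\mathcal W\|\le C\ep_1$, which bounds the second term. The decay
estimate of Theorem \ref{thm:single} is Lemma \ref{lem:con} with $b+r=u^*$ and $s=0$.
\end{proof}

\subsection{Capture of arbitrary states}\label{sec:global}

At a fixed frequency every solution enters a bounded set. This follows from Hopf's extension
of the wall data \cite{Ho41}, as shown in Appendix \ref{app}.

\begin{lemma}[Absorbing ball]\label{lem:hopf}
For each $\ep$ there are a constant $B(\ep)$ and a smooth solenoidal field
$Z^\ep(\theta,x,y)$, periodic in $\theta$, with the following property. For every envelope,
$\sigma Z^\ep$ has the prescribed wall values, and every Leray--Hopf solution satisfies
\[
\big(\|u-\sigma Z^\ep\|^2\big)'\le-2\omega\|u-\sigma Z^\ep\|^2+2\omega B(\ep).
\]
\end{lemma}

This ball may be far larger than the basin at the same frequency. It does fit inside the
basin at a much higher frequency, and the schedule exploits this.

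\begin{proof}[Proof of Theorem \ref{thm:global}(ii)]
Decrease $\ep_0$ so that $R(\ep_1)\ge2K_0$ and $\|u^*-b\|\le1$ for every schedule of Section
\ref{sec:basin}. Put
\[
B_1=B(\ep_1),\qquad m_1=\sqrt{B_1+2}+\|U^ee_1\|+1 .
\]
Choose $\ep_2\le\ep_1$ with $R(\ep_2)\ge2K_0m_1$, and let $B_2=\max\{B_1,B(\ep_2)\}$. Then
choose $T_1,T_2\ge T_0$ such that
\[
B_2e^{-2\omega T_1}\le1,\qquad K_0m_1e^{-\omega(T_2-1)}\le1 .
\]
Below, $K'$ denotes constants that may depend on these choices, but not on $u$.

Let $w=u-u^*$ and $m_0=\|w(0)\|$. If $m_0\le1$, Lemma \ref{lem:con} gives \eqref{eq:GES}.
Suppose $m_0>1$, so that $\|u(0)\|\le K'm_0$. The field $\sigma Z^{\ep(t)}$ is smooth and
periodic, and Lemma \ref{lem:hopf} gives
\begin{equation}\label{eq:crude}
\|w(t)\|\le K'm_0e^{-\omega t}+K',\qquad t\ge0 .
\end{equation}

Let $n\ge0$ be the least integer with $e^{-\omega nT}\|u(0)\|\le1$. Pick
\[
s\in\mathcal G\cap\big(nT+T_1,\,nT+T_1+\tfrac14\big),\qquad
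s'\in\mathcal G\cap\big((n+1)T-\tfrac14,\,(n+1)T\big).
\]
On $[nT,s]$ either $\ep=\ep_1$ or the input is off, so Lemma \ref{lem:hopf} holds there with
$B_1$. On $[0,nT]$ it holds with $B_2$. Since $\sigma(0)=\sigma(s)=0$,
\[
\|u(s)\|^2\le e^{-2\omega s}\|u(0)\|^2+B_2e^{-2\omega T_1}+B_1\le B_1+2 .
\]
Thus $\|w(s)\|\le m_1$. Lemma \ref{lem:con} on $[s,(n+1)T)$, with $\bar\ep=\ep_2$, gives
$\|w(s')\|\le1$. The same lemma on $[s',\infty)$, with $\bar\ep=\ep_1$, then gives
$\|w(t)\|\le K_0e^{-\omega(t-s')}$ for $t\ge s'$. By the choice of $n$,
$e^{\omega s'}\le K'm_0$. This proves \eqref{eq:GES} for $t\ge s'$. For $t\le s'$ it follows
from \eqref{eq:crude}, since $1\le K'm_0e^{-\omega t}$ there.

Finally, \eqref{eq:EI} with the extension $u^*$, together with \eqref{eq:GES}, gives
$\int_t^{t+1}\|\nabla w\|^2\to0$. Every late interval of length one therefore contains a time
of $\mathcal G$ at which $\|\nabla w\|$ is small. From that time a strong solution exists for
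three units of time, with a uniform smallness threshold because $u^*$ is smooth and periodic.
By weak--strong uniqueness it coincides with $u$. Hence $u$ is smooth for large $t$.
\end{proof}

\subsection{Two actuated walls}\label{sec:twowall}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\eta=y-\frac12$. The field \eqref{eq:one} is $\ep^{-1}W$, where $W$ is the wave of Section
\ref{sec:drift} with $N=1$, $a_1=\kappa$, $A_1=2\kappa^{-3/2}$, and $\eta$ in place of $y$. Take
$W^\ep=W$. By \eqref{eq:D}, $D=2\kappa^{-2}\cosh2\kappa\eta$. Since $U^e=1-4\eta^2$, the choice
$\bar U=1+2\kappa^{-2}$ gives
\[
0\le U^e+D-\bar U=2\kappa^{-2}\big(\cosh2\kappa\eta-1-2\kappa^2\eta^2\big)
\le\tfrac43\kappa^2\eta^4\cosh\kappa .
\]
For $w\in V$ and every $y$ we have $\iint|w|^2\dd x\dd z\le\frac14\|\nabla w\|^2$. Also,
$\|\eta^4\|_{L^2(0,1)}=1/48$. So \eqref{eq:parts} yields
\[
\Big|\int_\Omega(U^e+D)'w_1w_2\Big|\le\frac{\kappa^2\cosh\kappa}{72}\|\nabla w\|^2
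=\gamma\nu\|\nabla w\|^2 .
\]
This is the first inequality of \eqref{eq:design}, with $\gamma_1=\gamma$.

The wave already has the prescribed values on both walls. Proposition \ref{prop:app} therefore
holds with Step 2 omitted, $b^l=0$ and $\gamma_2=0$. The condition $D(0)=0$ was used only in
that step. The proof of Lemma \ref{lem:hopf} covers two walls as well. The arguments of
Sections \ref{sec:lyap}, \ref{sec:basin} and \ref{sec:global} now apply without change.
\end{proof}

\section{Conclusions}

The two wall inputs of \cite{VK07,K26} suffice to relaminarize the nonlinear 3-D periodic
channel from every state of finite energy, at every Reynolds number, with no feedback. The
Eulerian mean profile stays nearly parabolic. Disturbances draw their energy from that profile
plus the Stokes drift, and this sum is made nearly flat. The same balance distinguishes the two
directions of travel: reversing the wave \eqref{eq:one} changes the sign of $D$ and, for a long
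wave, nearly doubles the shear in \eqref{eq:idea}.

Feedback keeps real advantages. The design of \cite{K26} assigns any decay rate to the
linearization, stabilizes Poiseuille flow itself, and has an input that tends to zero. Here the
rate is below $\pi^2/Re$, the limit flow carries a wave of amplitude of order $\ep^{-1}$, and
the input must be maintained. The one-wall formula uses on the order of $e^{2\kappa}$ harmonics
with $\kappa>576\,Re$, so it is an existence proof and not a practical design. Any coefficients
with $D(0)=0$ that satisfy \eqref{eq:design} with $\gamma_1+\gamma_2<1$ can replace it, at rates
below $(1-\gamma_1-\gamma_2)\pi^2/Re$. We have not estimated the frequencies and have run no
simulations. We leave open whether one frequency gives global stability, and whether blowing and
suction alone suffice.

\appendix
\section{Proofs of supporting results}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:J}]
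Since $J=JP$ and $P$ is bounded on $L^2$ and $H^1$, we may assume $q\in H\cap H^1$. If
$\|q\|\le\ep\|q\|_{H^1}$, the claim follows from the trivial bound $2\|q\|$ for the left side.
Assume the opposite. Take a smooth function $\chi$ that equals one near $0$ and vanishes on
$[1,\infty)$. With $q_h=(q_1,0,q_3)$, put
\[
q^-=\chi(y/\ep)\,q+\ep^{-1}\chi'(y/\ep)\int_0^yq_h\dd y' .
\]
Since $\dv\int_0^yq_h\dd y'=-q_2$, this field is solenoidal. It equals $q$ near $y=0$ and
vanishes for $y\ge\ep$. Define $q^+$ in the same way at $y=1$, and let $\hat q=q^-+q^+$. Then
$\hat q\in H$ and $q-\hat q\in V$. The Cauchy--Schwarz inequality in $y$ gives
\[
\|\hat q\|+\ep\|\nabla\hat q\|\le C\|q\|_{L^2(\rho<\ep)}+C\ep\|\nabla q\| .
\]
The trace inequality on the planes $y=\mathrm{const}$ gives
$\|q\|^2_{L^2(\rho<\ep)}\le C\ep\|q\|\|q\|_{H^1}$. By \eqref{eq:J0},
\[
\ep\|\nabla Jq\|+\|q-Jq\|\le2\ep\|\nabla(q-\hat q)\|+2\|\hat q\|
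\le C\ep\|q\|_{H^1}+C\big(\ep\|q\|\|q\|_{H^1}\big)^{1/2}.
\]
The second term dominates the first, because $\ep\|q\|_{H^1}\le\|q\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hopf}]
Take a smooth $\chi_0:\mathbb R\to[0,1]$ with $\chi_0=1$ on $(-\infty,-2]$, $\chi_0=0$ on
$[0,\infty)$ and $|\chi_0'|\le1$. For $0<\alpha<1/2$ put $\chi(s)=\chi_0(\alpha\log(s/\alpha))$.
Then $\chi=1$ near $0$, $\chi=0$ for $s\ge\alpha$, and $s|\chi'(s)|\le\alpha$. Let $Z^\ep$ be
the field with stream function $\ep^{-1}\chi(1-y)\Psi^\ep$. For two actuated walls, use
$\chi(\rho)$ times the stream function of \eqref{eq:one}. In either case $\sigma Z^\ep$ has the
prescribed wall values, and $\rho|Z^\ep|\le C\alpha/\ep$. Choose $\alpha$ so that this is at
most $\delta\nu/2$, with $\delta$ as in Section \ref{sec:basin}.

For $w=u-\sigma Z^\ep$, Hardy's inequality gives
$|(w\cdot\nabla Z^\ep,w)|=|(w\cdot\nabla w,Z^\ep)|\le\delta\nu\|\nabla w\|^2$. So \eqref{eq:EI}
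and \eqref{eq:PH} yield
\[
(\|w\|^2)'\le-2(1-\delta)\pi^2\nu\|w\|^2+2\|\NS(\sigma Z^\ep)\|\,\|w\| .
\]
For fixed $\ep$, the norm $\|\NS(\sigma Z^\ep)\|$ is bounded uniformly in time and in the
envelope. Since $(1-\delta)\pi^2\nu>\omega$, Young's inequality completes the proof.
\end{proof}

\end{document}
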